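# Variationally discretized control problems with Tikhonov term are second-order cone programs exactly when they are semialgebraic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational discretization leaves the controls of a linear quadratic problem undiscretized. The present work asks which kind of finite program results. For a positive Tikhonov parameter it is shown that the dual of the discrete problem is a finite second-order cone program, with the target entering only the objective, if and only if the optimal value depends semialgebraically on the target. For elliptic equations with constant box constraints and Lagrange elements of degree $k$ in $n$ dimensions this holds if $k=1$ or $n=1$, with a number of cones proportional to the number of elements. It fails for $k,n\ge2$ on every mesh with a sufficiently interior edge. The proof rests on a general theorem: every strongly convex semialgebraic function on $\mathbb R^d$ with Lipschitz gradient is second-order cone representable. No explicit bound on the size of that representation is obtained.

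**Key words.** Variational discretization, control constraints, second-order cone programming, semialgebraic functions

**AMS subject classification.** 49M25, 49N10, 90C22, 14P10.

## 1 Introduction

Let $U$ and $Z$ be real Hilbert spaces, $U_{\rm ad}\subseteq U$ a nonempty closed convex set, $Y_h\subset Z$ a finite dimensional subspace, and $S_h:U\to Y_h$ a bounded linear operator. For $\alpha>0$ the variational discretization of Hinze [8] leads to

$$V(z):=\min_{u\in U_{\rm ad}}\ \frac12\|S_hu-z\|_Z^2+\frac\alpha2\|u\|_U^2. \tag{1}$$

The unique minimizer is denoted by $u_h^*$. The component of $z$ orthogonal to $Y_h$ only adds a constant, so $z\in Y_h$ is assumed throughout.

**Example 1.1.** The model case is $U=Z=L^2(\Omega)$ with pointwise bounds $u_a\le u\le u_b$ and a finite element solution operator $S_h$ for Poisson's equation.

If the controls in this example are taken piecewise constant, one obtains a convex quadratic program. In (1) they still range over an infinite dimensional set, and the active set cuts through the elements. For linear elements $u_h^*$ is nevertheless accessible to projected gradient, active set and semismooth Newton iterations [8, 9]. This suggests the question whether (1) is itself equivalent to a finite convex program of a standard class.

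There is an obvious necessary condition. By the Tarski–Seidenberg theorem, the value of a quadratic, second-order cone or semidefinite program is a semialgebraic function of its data. The condition turns out to be sufficient.

**Main result:** Let $\alpha>0$. If $V$ is semialgebraic, then the dual of (1) is a finite second-order cone program whose feasible set does not depend on $z$. Its solution yields $u_h^*$ through the usual projection formula. For constant box constraints and Lagrange elements of degree $k$ in dimension $n$ this applies if $k=1$ or $n=1$. For $k,n\ge2$ the function $V$ is not semialgebraic, provided the mesh has a sufficiently interior edge.

The Tikhonov term is essential. For cubic elements on an interval the set $S_hU_{\rm ad}$ has in general no second-order cone representation, and the result is false for $\alpha=0$.

In the literature, conic representations of many particular functions are collected by Ben-Tal/Nemirovski [1]. Convex semialgebraic sets in general have none. Fawzi [4] proved that the cone of positive semidefinite $3\times3$ matrices is not second-order cone representable, and Scheiderer [14] found convex semialgebraic sets without any semidefinite representation. On the positive side, Helton/Nie [7] obtained semidefinite representations for compact convex sets with smooth, positively curved boundary. The closest result to the present one is due to Scheiderer [16], who obtained second-order cone representations when the boundary is Nash-smooth, hence analytic, and positively curved.

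These results do not cover (1), whose dual functional is in general not twice differentiable. Theorem 2.3 below replaces analyticity by Lipschitz continuity of the gradient. Its proof uses Scheiderer's tensor criterion [15], together with an analysis of the singularities based on Lipschitz cell decompositions [10, 13].

Section 2 states the abstract results, and Section 3 applies them to elliptic equations. Section 4 contains the proof of Theorem 2.3.

## 2 The dual problem

**Definition 2.1.** A subset of $\mathbb R^d$ is *second-order cone representable* (socr) if it is the projection of a set described by finitely many linear constraints and finitely many constraints $\sqrt{\ell_1^2+\ell_2^2}\le\ell_3$ with affine functions $\ell_i$. A function is socr if its epigraph is socr.

Equip $Y_h$ with the inner product of $Z$, and let $P$ be the projection onto $U_{\rm ad}$. For $r\in Y_h$ set

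$$\Phi(r):=\max_{u\in U_{\rm ad}}\Big\{(r,S_hu)_Z-\frac\alpha2\|u\|_U^2\Big\},\qquad D_h(r):=\frac12\|r\|_Z^2+\Phi(r).$$

The following duality is standard, compare [9].

**Lemma 2.2.** $D_h$ is strongly convex and has a Lipschitz gradient. There holds

$$-V(z)=\min\{\tau-(z,r)_Z;\ D_h(r)\le\tau\}, \tag{2}$$

and the unique optimal $r^*$ satisfies $S_hu_h^*=z-r^*$ and $u_h^*=P(S_h^*r^*/\alpha)$.

*Proof:* The maximum defining $\Phi(r)$ is attained at $u(r)=P(S_h^*r/\alpha)$. Thus $\Phi$ is convex with the Lipschitz gradient $S_hu(r)$. With $r^*:=z-S_hu_h^*$ the optimality condition for (1) reads $u_h^*=u(r^*)$. Hence $\nabla D_h(r^*)=z$, and substitution gives $(z,r^*)_Z-D_h(r^*)=V(z)$. $\square$

**Theorem 2.3.** Let $F:\mathbb R^d\to\mathbb R$ be semialgebraic, strongly convex and differentiable with globally Lipschitz gradient. Then $F$ is socr.

This is proved in Section 4. It settles the question for (1).

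**Theorem 2.4.** For $\alpha>0$ the following are equivalent.

1. $V$ is semialgebraic.
2. $D_h$ is socr, so that (2) is a finite second-order cone program.
3. $V$ is socr.

*Proof:* By (2) the finite convex functions $V$ and $D_h$ are conjugate to each other. Conjugation preserves semialgebraicity, so 1 implies 2 by Lemma 2.2 and Theorem 2.3. The affine functions which are nonnegative on a socr set form a socr cone [15, Corollary 1.9]. For the epigraph of $D_h$, an affine section of this cone is the epigraph of $V$. Hence 2 implies 3. Finally, socr sets are semialgebraic. $\square$

**Corollary 2.5.**

(a) For every nonempty closed convex semialgebraic set $C\subseteq\mathbb R^d$ there is a second-order cone program with fixed feasible set and objective depending affinely on $z$, such that the projection of $z$ onto $C$ is a linear function of $z$ and of the solution.

(b) Every compact convex semialgebraic body with $C^2$ boundary of positive curvature is socr.

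*Proof:* For (a) take $U=Z=Y_h=\mathbb R^d$, $U_{\rm ad}=C$, $S_h=Id$, $\alpha=1$ and the target $2z$. For (b) place the origin in the interior. The squared gauge is homogeneous of degree two, with continuous positive definite Hessian away from the origin. Therefore Theorem 2.3 applies to it. $\square$

Part (a) includes the sets of [4] and [14], which are not socr themselves.

## 3 Application to control of elliptic equations

Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral domain with a conforming triangulation $\tau_h$ into $nt(h)$ simplexes. Let $a$ be a symmetric, continuous, coercive bilinear form on $H_0^1(\Omega)$, and fix $\lambda>0$ with $a(v,v)\ge\lambda\|v\|_0^2$. Set $U=Z=L^2(\Omega)$, and let $Y_h\subset H_0^1(\Omega)$ consist of the continuous piecewise polynomials of degree at most $k\ge1$. Define $S_h$ by $a(S_hu,v)=(u,v)$ for all $v\in Y_h$.

The set $U_{\rm ad}$ is given by constant bounds $-\infty\le u_a<u_b\le\infty$, at least one of them finite. Since $S_h$ is selfadjoint,

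$$\Phi(r)=\int_\Omega\phi(S_hr)\,dx,\qquad \phi(t):=\max_{u_a\le v\le u_b}\Big\{tv-\frac\alpha2v^2\Big\}.$$

Polynomials on an element are identified with their pull-backs to the reference simplex $\hat T$.

**Theorem 3.1.** Let $\alpha>0$, and let $k=1$ or $n=1$. There is a socr set $\mathcal K$, depending only on $n,k,\alpha,\lambda,u_a,u_b$, such that (2) is equivalent to

$$\begin{aligned}\min_{r,p\in Y_h,\ \tau_T\in\mathbb R}\quad&\frac12\|r-\lambda p\|_0^2+\lambda\big(a(p,p)-\lambda\|p\|_0^2\big)-(z,r)+\sum_{T\in\tau_h}|T|\,\tau_T\\ \text{s.t.}\quad&a(p,v)=(r,v)\quad(v\in Y_h),\qquad (p_{|T},\tau_T)\in\mathcal K\quad(T\in\tau_h).\end{aligned}\tag{3}$$

This is a second-order cone program with at most $C\,nt(h)$ cones, where $C$ is independent of the mesh and of $z$. Its solution gives $u_h^*=P_{[u_a,u_b]}(p/\alpha)$.

*Proof:* On the polynomials of degree at most $k$ define

$$F(p):=\frac1{|\hat T|}\int_{\hat T}\Big(\phi(p)+\frac{\lambda^2}2p^2\Big)dx.$$

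This function is strongly convex. Its gradient is Lipschitz because $\phi'$ is.

The function $\phi$ is piecewise quadratic with break points $\alpha u_a$ and $\alpha u_b$. For $n=1$ the integral therefore splits into integrals of polynomials over intervals whose end points depend semialgebraically on $p$. For $k=1$ it splits into integrals over polytopes. These are of finitely many combinatorial types, and their vertices depend semialgebraically on $p$. In both cases $F$ is semialgebraic, so its epigraph $\mathcal K$ is socr by Theorem 2.3.

For $p=S_hr$ the first two terms in (3) add up to $\frac12\|r\|_0^2-\frac{\lambda^2}2\|p\|_0^2$, which proves the equivalence. They form a convex quadratic function of $(r,p)$, and this requires at most $2\dim Y_h$ further cones. $\square$

**Theorem 3.2.** Let $\alpha>0$ and $k,n\ge2$. Assume that $\tau_h$ has an edge such that no element containing one of its end points meets $\partial\Omega$. Then $V$ is not semialgebraic. In particular it is not the value of a finite semidefinite program with data depending semialgebraically on $z$.

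*Proof:* By symmetry let $u_a$ be finite. Suppose that $V$ is semialgebraic. Since $S_h$ is bijective on $Y_h$, the function $p\mapsto\int_\Omega\phi(p)$ is then semialgebraic on $Y_h$.

Let $\varphi_1,\varphi_2$ be the hat functions of the two end points, and let $\zeta$ be the sum of all interior hat functions. Fix $0<\epsilon<u_b-u_a$, and for $0<t<1$ put

$$\pi_t:=4\varphi_1\varphi_2-t(\varphi_1+\varphi_2),\qquad p_t:=\alpha(u_a\zeta+\epsilon\pi_t)\in Y_h.$$

One has $\pi_t\le1$, and $\zeta=1$ on the support of $\pi_t$. Hence $\int\phi(p_t)$ equals $\frac12\alpha\epsilon^2\int(\pi_t)_+^2$ up to an affine function of $t$.

The function $\pi_t$ is positive only in elements containing the edge. With $\psi=\varphi_1+\varphi_2$ it equals $\psi(\psi-t)-(\varphi_1-\varphi_2)^2$. Integration over the remaining barycentric coordinates gives

$$\int_\Omega(\pi_t)_+^2\,dx=C\int_t^1(1-\psi)^{n-2}\psi^5(1-t/\psi)^{5/2}\,d\psi,\qquad C>0.$$

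Expand the last factor into its uniformly convergent binomial series. The integral becomes a function analytic at $t=0$ plus $Q(t)\ln t$, where $Q$ is a polynomial with lowest term $-\binom{5/2}6t^6\ne0$. Its sixth derivative thus grows like $|\ln t|$, which is impossible for a semialgebraic function. $\square$

**Proposition 3.3.** Let $n=1$ and $k\ge3$, let both bounds be finite, and let some element have two interior end points. Then $S_hU_{\rm ad}$ is not socr. For $\alpha=0$ the function $V$ is semialgebraic but not socr.

*Proof:* Let $T$ be such an element. For $s,t$ in its interior, let $u_s$ equal $u_a$ to the left of $s$ and $u_b$ to the right. Let $p_t\in Y_h$ equal $(x-t)^3$ on $T$, be linear on the other elements and vanish at the other vertices. The affine function $y\mapsto(p_t,u_t)-a(y,p_t)$ is nonnegative on $S_hU_{\rm ad}$. At $S_hu_s$ it has the value $\frac14(u_b-u_a)(s-t)^4$.

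If the set were socr, the factorization theorem ([5], see [15, Remark 2.12]) would give a finite sum

$$(s-t)^4=\sum_\nu\big(a_\nu(s)\cdot b_\nu(t)\big)^2,\qquad a_\nu(s),b_\nu(t)\in\mathbb R^2.$$

By Baire's theorem there is a set $X$, dense in an interval, on which each $|a_\nu|$ and each $|b_\nu|$ is either zero or bounded away from zero. Consider a term where neither is zero. Since $a_\nu(t)\perp b_\nu(t)$, the angle between the lines $\mathbb Ra_\nu(s)$ and $\mathbb Ra_\nu(t)$ is at most $C(s-t)^2$ on $X$. The line is therefore constant on $X$. So all terms vanish on $X\times X$, a contradiction.

For $\alpha=0$ one has $V=\frac12\operatorname{dist}(\cdot,S_hU_{\rm ad})^2$ and $S_hU_{\rm ad}=\{V\le0\}$. This compact convex set is semialgebraic, because its support function is, by the argument in Theorem 3.1. $\square$

## 4 Conic realization

This section proves Theorem 2.3. Its notation is independent of the control problem.

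### 4.1 Semialgebraic tools

Let $\mathbb F\supseteq\mathbb R$ be a real closed field; see [2] for background. Denote by $\mathcal O$ its finite elements, that is, those bounded by a real number. Denote by $\mathfrak m$ the infinitesimals, and by $\bar a\in\mathbb R$ the standard part of $a\in\mathcal O$. Write $a\lesssim b$ for $a\in\mathcal Ob$ and $a\ll b$ for $a\in\mathfrak mb$. Two elements have the same *magnitude* if $a\lesssim b\lesssim a$. These notions apply entrywise to vectors and matrices.

Unless stated otherwise, semialgebraic sets and maps are defined over $\mathbb R$ and extended to $\mathbb F$. A subset of $\mathbb R^d$ is *thin* if it is nonempty, closed, semialgebraic and of dimension less than $d$. A point of $\mathbb F^d$ is *generic* if it lies in no thin set. Two points have the same *type* if they lie in the same semialgebraic sets. The values at $x$ of all semialgebraic functions form the real closure $\mathbb R\langle x\rangle$ of $\mathbb R(x)$.

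In the ring $\mathbb F\otimes_{\mathbb R}\mathbb F$ write $a$ for $a\otimes1$ and $a'$ for $1\otimes a$. Let $\Sigma$ consist of the finite sums of squares $(a_1b_1'+a_2b_2')^2$, and write $\Theta_1\preceq\Theta_2$ if $\Theta_2-\Theta_1\in\Sigma$. The cone $\Sigma$ is stable under multiplication by $ab'$ for $a,b\ge0$.

**Theorem 4.1** (Scheiderer [15, Theorem 3.10])**.** A closed convex semialgebraic set $C$ is socr if and only if $b_0'+\sum b_i'x_i\in\Sigma$ for every $\mathbb F$, every $\mathbb F$-point $x$ of $C$, and every affine function with coefficients $b_i\in\mathbb F$ that is nonnegative on the $\mathbb F$-points of $C$.

For $q\in\Sigma$ let $O(q)$ be the set of all $\Theta$ with $\pm\Theta\preceq Cq$ for some real $C>0$. Let $o(q)$ be the set where this holds for every real $C>0$. Two rules are used throughout.

- Multiplication by $b$ or $b'$ preserves $O(q)$ and $o(q)$ if $b\in\mathcal O$, and maps $O(q)$ into $o(q)$ if $b\in\mathfrak m$. Indeed, for real $\beta\ge|b|$,
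$$2(\beta Cq\pm b\Theta)=(\beta+b)(Cq\pm\Theta)+(\beta-b)(Cq\mp\Theta).$$
- For fixed $\omega\in\mathbb F$ the tensors $\omega'(a-b')$ form a real vector space, and their squares lie in $\Sigma$. Hence any two of them satisfy $\pm2\Theta_1\Theta_2\preceq\epsilon\Theta_1^2+\epsilon^{-1}\Theta_2^2$ for real $\epsilon>0$.

Such a tensor is called *controlled* if its square lies in $O(q)$, and *negligible* if its square lies in $o(q)$. For fixed $\omega$ both classes are vector spaces. The product of two controlled tensors with the same $\omega$ lies in $O(q)$, and it lies in $o(q)$ if one of them is negligible.

The Lipschitz cell decomposition [10, 13] partitions a semialgebraic set into finitely many semialgebraic pieces. In suitable orthogonal coordinates each piece is an open cylindrical cell with Lipschitz or infinite bounding functions, or the graph of a Lipschitz map over such a cell. Semialgebraic Lipschitz functions extend to the whole space by McShane's formula. Call $h$ a *wall function* if $h=x_d-\theta(x_1,\dots,x_{d-1})$ in some orthogonal coordinates, with $\theta$ semialgebraic and Lipschitz. One obtains:

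- **(L1)** A semialgebraic set of dimension at most $m<d$ is covered by finitely many rotated graphs of semialgebraic Lipschitz maps $\mathbb R^m\to\mathbb R^{d-m}$.
- **(L2)** If $x$ is generic and $y$ has a different type, then $h(x)>0\ge h(y)$ for some wall function $h$.

For (L2) take an open cell containing $x$ but not $y$.

The *Nash closure* of a subset of $\mathcal O$ consists of all $N(b_1,\dots,b_l)$, where the $b_i$ belong to the subset and $N$ is a real Nash function near $\bar b$.

**Lemma 4.2.** Let $\mathbb R\subseteq E\subseteq K\subseteq\mathbb F$ be fields, with $K$ real closed and algebraic over $E$. If every magnitude of $K$ occurs in $E$, then $\mathcal O\cap K$ is the Nash closure of $\mathcal O\cap E$.

*Proof:* The Nash closure is a local subring of $\mathcal O\cap K$. It is henselian, because a simple root of a polynomial is a Nash function of the coefficients. It thus contains the henselization of $\mathcal O\cap E$, which is the valuation ring of the henselization $E^h\subseteq K$. A henselian field of residue characteristic zero has no proper immediate algebraic extension [3]. Hence $E^h=K$. $\square$

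### 4.2 Two points of the same type

Let $x\in\mathbb F^d$ be generic. In this subsection all elements are taken from $K:=\mathbb R\langle x\rangle$, on which the partial derivatives $\partial_i$ act as derivations. In $K\otimes K$ put

$$\delta f:=f-f',\qquad Rf:=\delta f-\sum_i(\partial_if)'\,\delta x_i,\qquad q:=\sum_i(\delta x_i)^2.$$

The product rules read

$$\delta(fg)=f\,\delta g+g'\delta f,\qquad R(fg)=f'Rg+g'Rf+\delta f\,\delta g. \tag{4}$$

Define $\mathcal H(\sum a_ib_i'):=\sum b_i\nabla^2a_i$. Then $\mathcal H(\omega'Rf)=\omega\nabla^2f$ and $\mathcal H((\omega'\delta f)^2)=2\omega^2\nabla f\,\nabla f^t$. Moreover,

$$\mathcal H(\Theta)\in\mathcal O\ \text{ for }\Theta\in O(q),\qquad \mathcal H(\Theta)\in\mathfrak m\ \text{ for }\Theta\in o(q). \tag{5}$$

To see this let $Cq\pm\Theta\in\Sigma$. The multiplication map $K\otimes K\to K$ annihilates $q$, so both tensors are sums of squares of elements of its kernel. On such squares $\mathcal H$ is positive semidefinite.

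**Proposition 4.3.**

(a) If $\nabla g\in\mathfrak m$, then $\delta g$ is negligible.

(b) If $\nabla G_i,\nabla X_i\in\mathcal O$ and $H:=\nabla^2f-\sum_iG_i\nabla^2X_i\in\mathfrak m$, then $Rf-\sum_iG_i'\,RX_i\in o(q)$.

(c) If $d\ge1$ and $g\in K$, then $\operatorname{dist}(x,W)\nabla g\lesssim g$ for some thin set $W$.

Estimates like (c) are known from the theory of Lipschitz stratifications, compare [6]. Part (c) is included because it is needed in the induction, through the following consequence.

Call $\eta\in\mathbb F^d$ *close* to $x$ if $|\eta-x|\ll\operatorname{dist}(x,W)$ for all thin $W$. The segment from $x$ to $\eta$ then meets the boundary of no semialgebraic set, so all its points have the type of $x$. For a semialgebraic function $g$, the inequality in (c) therefore holds along the segment with a fixed real constant. The mean value theorem gives

$$g(\eta)-g(x)\lesssim g(x)\,\frac{|\eta-x|}{\operatorname{dist}(x,W)}. \tag{6}$$

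The next lemma is a variant of the preparation theorems of Parusiński [12] and Lion/Rolin [11], with a Lipschitz center chosen at the smallest scale.

**Lemma 4.4.** Let $d\ge1$, and assume (c) in lower dimensions. After an orthogonal change of coordinates there is a splitting $x=(\hat x,\check x)$, with $\hat x\in\mathbb F^m$ and $m<d$, with the following property. Put $L:=\mathbb R\langle\hat x\rangle$. For every finite set $\mathcal E\subset K$ there exist $\theta\in L^{d-m}$ and $c\in K$ such that $u:=\check x-\theta$ satisfies

$$\nabla\theta\in\mathcal O,\qquad |u|\le c,\qquad c\ll\operatorname{dist}(\hat x,W)\ \text{ for all thin }W\subset\mathbb R^m, \tag{7}$$

and one of two cases occurs.

- **(I)** $m=d-1$ and $c=u$. Every element of $K$ is a *monomial* $au^r$, with $a\in L$ and $r\in\mathbb Q$, times a unit of $\mathcal O$. The ring $\mathcal O$ is the Nash closure of the infinitesimal monomials. Put $A:=\mathcal O$, $\mathfrak n:=\mathfrak m$, $B:=K$.
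- **(II)** $c\in L$. Let $A$ be the Nash closure of $\mathcal O\cap L$ and the entries of $u/c$. Every element of $\mathcal E$ is an element of $L$ times a unit of $A$. Put $\mathfrak n:=(\mathfrak m\cap L)A$, $B:=LA$.

In both cases $\partial_iB\subseteq B$ and $c\,\partial_i\mathfrak n\subseteq\mathfrak n$ for $i>m$. For $j=1,2$,

$$f\in B,\quad \partial_if\in c^{j-1}\mathfrak n\ \text{ for all }i>m\qquad\Longrightarrow\qquad f\in L+c^j\mathfrak n. \tag{8}$$

*Proof:* For thin $W\subset\mathbb R^d$ write $\varrho_W:=\operatorname{dist}(x,W)$.

*Case (I): some $\varrho_W$ has the smallest magnitude among these distances.* By (L1) there are coordinates and a wall function whose value $u=x_d-\theta$ satisfies $0<u\lesssim\varrho_W$.

No $a\in L$ has the magnitude of $u$. Otherwise $u-\kappa a\ll u$ for some real $\kappa$, and the closure of the graph of $\theta+\kappa a$ would contradict minimality. Comparison with cylinders over thin subsets of $\mathbb R^{d-1}$ now gives (7).

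Monomials with different exponents have different magnitudes. A nonzero sum of monomials is therefore a monomial times $1+{}$(a sum of infinitesimal monomials). The field $E=\bigcup_pL(u^{1/p})$ has a divisible group of magnitudes, and hence the same magnitudes as $K$. Lemma 4.2 yields (I). By the chain rule, $u\,\partial_d\mathcal O\subseteq\mathfrak m$.

Let $f\in K\setminus L$. For some $f^0\in L$ the magnitude of $f-f^0$ does not occur in $L$. Otherwise, factoring polynomials into terms $f-a$ and $(f-a)^2+b^2$ would show that $L(f)$, and with it $K$, has the magnitudes of $L$. Thus $f-f^0=au^r(1+b)$ with $r\ne0$ and $b\in\mathfrak m$. This element has the magnitude of $u\,\partial_df$, which proves (8).

*Case (II): there is no smallest magnitude.* Let $m<d$ be minimal such that for every thin $W$ some thin $Y$ of dimension at most $m$ has $\varrho_Y\ll\varrho_W$. By minimality there is a thin $W_0$ with $\varrho_{W_0}\lesssim\varrho_Y$ for all thin $Y$ of dimension less than $m$.

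By (L1) choose coordinates and a Lipschitz map $\theta_0$ with $c_0:=|\check x-\theta_0(\hat x)|\ll\varrho_{W_0}$. If $Y$ is the graph of $\theta_0$ over a thin $W\subset\mathbb R^m$, then $c_0\ll\varrho_Y\lesssim c_0+\operatorname{dist}(\hat x,W)$. Hence $c_0\ll\operatorname{dist}(\hat x,W)$.

The first claim is that

$$\text{for every thin }W\subset\mathbb R^d\text{ there is }\theta\in L^{d-m}\text{ with }|\check x-\theta|\ll\varrho_W. \tag{9}$$

One may assume that $W$ contains the graph of $\theta_0$, so that $\varrho_W\le c_0$. Choose a point $w$ of a set of dimension at most $m$ with $|x-w|\ll\varrho_W$. Then $\hat w$ is close to $\hat x$ and thus generic. Consequently $\check w=\theta_0(\hat w)+g(\hat w)$ with a semialgebraic map $g$, and $g(\hat w)\lesssim c_0$. By (6), $g(\hat x)-g(\hat w)\lesssim|x-w|$. So $\theta=\theta_0(\hat x)+g(\hat x)$ satisfies (9).

Next let $h\ne0$ be a polynomial in $\check x$ over $L$. Factor it with respect to $x_i$ over the real closure of the field generated by the other coordinates. This gives $|\partial_ih/h|\le\sum2/|x_i-a|$, with finitely many semialgebraic functions $a$ of the other coordinates. Do the same for all nonzero derivatives of $h$. One obtains a thin $W$ with $\varrho_W^{|\beta|}\partial^\beta h(\check x)\lesssim h(\check x)$ for all $\beta$. For $\theta$ as in (9), Taylor's formula yields

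$$h(\check x)/h(\theta)\in1+\mathfrak m,\qquad \varrho_W^{|\beta|}\partial^\beta h(\theta)\lesssim h(\theta). \tag{10}$$

In particular $L(\check x)$ and $K$ have the magnitudes of $L$.

Call $(\theta,c)\in L^{d-m}\times L$ a *chart* if $|\check x-\theta|\ll c$ and $0<c\le c_0$. By (9) there are charts with $c\le\varrho_W$ for any thin $W$. Every chart satisfies (7), where the bound on $\nabla\theta$ follows from (c) applied to $\theta-\theta_0(\hat x)\lesssim c_0$.

The ring $A$ of a chart grows as $c$ decreases, since $u/c=(\theta_1-\theta)/c+(c_1/c)(u_1/c_1)$. By (10) the union of these rings contains $\mathcal O\cap L(\check x)$. By Lemma 4.2 it equals $\mathcal O$. Hence (II) holds for a sufficiently fine chart. With $s:=u/c$, the derivations $c\,\partial_i$ for $i>m$ are the partial derivatives with respect to $s$. This gives the two stated inclusions.

It remains to prove (8). Write $f=aN(b,s)$ and $\partial_if=c^{j-1}a_0M_i(b,s)$. Here $a\in L$, the element $a_0$ and the entries of $b$ lie in $\mathfrak m\cap L$, and $N,M_i$ are Nash germs at $0$. The entries of $s$ are algebraically independent over $L$. So the identity

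$$a\,\partial_{s_i}N(b,\cdot)=c^ja_0M_i(b,\cdot)$$

between Nash functions over $L$ holds on an open set, and hence on a whole box around $0$. The Taylor coefficients $N_\gamma$ of $N$ with respect to $s$ therefore satisfy $aN_\gamma(b)\in c^ja_0(\mathcal O\cap L)$ for $\gamma\ne0$.

The ring of Nash germs is local and Noetherian. By Krull's intersection theorem, $N-N_0$ belongs to the ideal generated by the $N_\gamma$ with $\gamma\ne0$. Thus $f-aN_0(b)\in c^ja_0A$. $\square$

*Proof of Proposition 4.3:* Use induction on $d$, the case $d=0$ being trivial. The assertions are invariant under orthogonal changes of coordinates. Apply Lemma 4.4, with a set $\mathcal E$ specified in Steps 3 to 5.

Say that $f\in K$ has *weight* $\omega>0$ if

$$(\omega'\delta f)^2\in O(q)\quad\text{and}\quad c'\omega'Rf\in O(q).$$

The elements of weight $\omega$ form a real vector space. They also have every positive weight $\lesssim\omega$.

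*Step 1: three rules.*

1. If $f$ and $g>0$ have weight $\omega$, and $f\lesssim g$, $c\lesssim\omega g$, then $f/g$ has weight $\omega g$.
2. If $\tau>0$, $p\in\mathbb N$, $\tau^p$ has weight $\omega$, and $c\lesssim\omega\tau^p$, then $\tau$ has weight $\omega\tau^{p-1}$.
3. The Nash closure of a set of finite elements of weight $c$ consists of elements of weight $c$.

For rule 1 put $b=f/g$. By (4),

$$(\omega g)'\delta b=\omega'\delta f-b\,\omega'\delta g,$$

$$c'(\omega g)'Rb=c'\omega'Rf-b'c'\omega'Rg-\Big(\frac c{\omega g}\Big)'(\omega'\delta f-b\,\omega'\delta g)\,\omega'\delta g,$$

and the rule follows.

For rule 2 use $\delta(\tau^p)=\delta\tau\sum_{i<p}\tau^i\tau'^{\,p-1-i}$. For $0\le i\le2p-2$ this gives

$$0\preceq\omega'^2\tau^i\tau'^{\,2p-2-i}(\delta\tau)^2\preceq(\omega'\delta(\tau^p))^2.$$

The choice $i=0$ is the first requirement. For the second, multiply

$$R(\tau^p)=p\,\tau'^{\,p-1}R\tau+(\delta\tau)^2\sum_{i=0}^{p-2}(p-1-i)\,\tau^i\tau'^{\,p-2-i}$$

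by $c'\omega'$, and use $c\lesssim\omega\tau^p$ together with the same inequalities.

For rule 3 let $N$ be a Nash function near $\bar b$. By the Artin–Mazur theorem [2, Section 8.4] one can add components to $N$ so that it solves a polynomial system $\Pi(b,N(b))=0$ with invertible Jacobian in the second argument. Put $f=N(b)$ and expand $\Pi$ at $(b',f')$. This gives

$$\delta f=\nabla N(b)'\,\delta b+E,\qquad Rf=\nabla N(b)'\,Rb+E,$$

where $E$ is quadratic in $(\delta b,\delta f)$ with coefficients in $\mathcal O\otimes\mathcal O$.

Every entry of $\delta b$ and $\delta f$ has the form $a-a'$ with $a\in\mathfrak m$. Hence

$$|\delta f|^2\in O(|\delta b|^2)+o(|\delta b|^2+|\delta f|^2).$$

Absorbing the last term shows $|\delta f|^2\in O(|\delta b|^2)$, and then $E\in O(|\delta b|^2)$. Multiplication by $c'^2$ proves the rule. This argument is close to the one used for smooth boundaries in [16].

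*Step 2: the elements of $A$ have weight $c$.* For $m\ge1$ and finitely many elements of $L$, choose a common thin $W\subset\mathbb R^m$ in (c). Call $\rho=\operatorname{dist}(\hat x,W)\in L$ *adapted* to them. Note that $\nabla\rho\in\mathcal O$ and $c\ll\rho$. For $m=0$ put $\rho=1$; the elements of $L$ are then constants and have every weight.

Let $g\in L$ with $\nabla g\in\mathcal O$. By (a) in $L$, applied to $g-\overline{\nabla g}\cdot x$, the tensor $\delta g$ is controlled. If $\rho$ is adapted to the entries of $\nabla g-\overline{\nabla g}$, then $\rho\nabla^2g\in\mathfrak m$. Part (b) in $L$, with $f=0$, $G=\rho$ and $X=g$, gives $\rho'Rg\in o(q)$. Therefore

$$g\in L,\ \nabla g\in\mathcal O\quad\Longrightarrow\quad g\text{ has weight }1\text{ and }c'Rg\in o(q). \tag{11}$$

In particular the entries of $u$ have weight $1$. So does $c$, since in case (II) $\nabla c\in\mathcal O$ by (c) and (7).

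For $b\in\mathcal O\cap L$ take $\rho$ adapted to $b$. Rule 1, applied to $\rho b$ and $\rho$, shows that $b$ has weight $c$. The entries of $u/c$ have weight $c$ by the same rule. With rule 3 this settles case (II).

In case (I) it remains to treat infinitesimal elements $(u/a)^{\pm1/p}$ with $0<a\in L$. Take $\rho$ adapted to $a$, and put

$$\tau:=(u/\rho)^{1/p},\qquad\beta:=(a/\rho)^{1/p}.$$

The element in question is $\tau/\beta$ or $\beta/\tau$. The quotient $u/\rho$ has weight $\rho$, by rule 1 if $m\ge1$ and trivially if $m=0$. By rule 2, $\tau$ has weight $u/\tau$.

- If $m=0$, then $\beta$ has weight $u/\tau$, and rule 1 gives the quotient the weight $u$.
- If $m\ge1$ and $\beta\le1$, then $\nabla(\rho\beta)\in\mathcal O$. So $\beta$ has weight $\rho\ge u/\tau$, and rule 1 applies again.
- If $m\ge1$ and $\beta>1$, the element must be $\tau\beta^{-1}$, because $\tau\in\mathfrak m$. Rule 3 applies.

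*Step 3: proof of (c).* Include $g$ in $\mathcal E$. By Step 2 and (5), $c\nabla b\in\mathcal O$ for all $b\in A$. Also $c\nabla a\lesssim a$ for $a\in L$, and $\nabla u\in\mathcal O$. The factorization of $g$ in Lemma 4.4 gives $c\nabla g\lesssim g$. Finally, the closure of the graph of $\theta$ is thin and has distance at most $c$ from $x$.

*Step 4: proof of (a).* Every $b\in\mathfrak n$ is a product of two elements of $\mathfrak n$. By (4) and Step 2, first $c'\delta b$ is negligible, and then $c'^2Rb\in o(q)$. From $c'\delta b=\delta(cb)-b\,\delta c$ one gets

$$(\delta(cb))^2=(c'\delta b)^2+2b\,\delta c\,\delta(cb)-b^2(\delta c)^2.$$

Absorbing the middle term and using (4) twice yields

$$b\in\mathfrak n\quad\Longrightarrow\quad\delta(cb)\text{ is negligible},\quad c'R(cb)\in o(q),\quad R(c^2b)\in o(q). \tag{12}$$

By (5) also $\nabla(cb)\in\mathfrak m$.

Now let $\nabla g\in\mathfrak m$, and include $g$ and its derivatives in $\mathcal E$. The infinitesimal elements of $\mathcal E$ lie in $\mathfrak n$. So (8) gives $g=g^0+cb$ with $g^0\in L$ and $b\in\mathfrak n$. Then $\nabla g^0\in\mathfrak m$, and (a) follows from (12) and the induction hypothesis.

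*Step 5: proof of (b).* Subtracting real linear functions, assume $\nabla X_i\in\mathfrak m$. Let $\mathcal E$ contain $f$, the $X_i$, the $G_i-\overline{\nabla G_i}\cdot x$, their first derivatives, and the entries of $H$. Using (8) and $\check x=\theta+u$, write

$$X_i=X_i^0+c\,\xi_i,\qquad G_i=G_i^0+c\,\gamma_i,$$

where $\xi_i\in\mathfrak n$, $\gamma_i\in A$, and $X_i^0,G_i^0\in L$ have finite gradients. Put $\tilde f:=f-\sum_iG_i^0c\,\xi_i\in B$.

Calculate modulo $o(q)$. By (11) and (12), $c'RX_i\equiv0$. By (4), (11) and (12), $R(G_i^0c\,\xi_i)\equiv(G_i^0)'R(c\,\xi_i)$. Thus

$$\Theta:=Rf-\sum_iG_i'RX_i\equiv R\tilde f-\sum_i(G_i^0)'RX_i^0. \tag{13}$$

For $j,l>m$ one has

$$\partial_j\partial_l\tilde f=H_{jl}+\sum_i\gamma_i\,c\,\partial_j\partial_lX_i\in\mathfrak n.$$

Two applications of (8) give $\lambda_l,f^0\in L$ with

$$\partial_l\tilde f\in\lambda_l+c\,\mathfrak n,\qquad \tilde f\in f^0+\sum_{l>m}\lambda_lu_l+c^2\mathfrak n.$$

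Apply $\mathcal H$ to (13) and read off the rows $l>m$. By (5) this shows $\nabla\partial_l\tilde f\in\mathfrak m$, and hence $\nabla\lambda_l\in\mathfrak m$. Now (4), (11) and (a) give $R(\lambda_lu_l)\equiv-\lambda_l'R\theta_l$. With (12) one arrives at

$$\Theta\equiv Rf^0-\sum_i(G_i^0)'RX_i^0-\sum_{l>m}\lambda_l'R\theta_l.$$

The right hand side has the form required in (b), with data in $L$. Its image under $\mathcal H$ is infinitesimal by (5). By the induction hypothesis it lies in $o(q)$. $\square$

### 4.3 Two arbitrary points

Suppose that $\xi,\eta\in\mathbb F^m$ are generic and of the same type. Then $f(\xi)\otimes g(\xi)\mapsto f(\xi)\otimes g(\eta)$ is a ring homomorphism which preserves $\Sigma$. So Proposition 4.3 applies with $\delta g=g(\xi)-g(\eta)'$. The next lemma reduces arbitrary pairs to this situation.

**Lemma 4.5.** Let $q\in\Sigma$ and $\xi,\eta\in\mathbb F^m$, and let all $\xi_i-\eta_i'$ be controlled.

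(a) For every semialgebraic Lipschitz function $g$ on $\mathbb R^m$, the tensor $g(\xi)-g(\eta)'$ is controlled.

(b) Suppose that there is no wall function $h$ for which both $h(\xi)$ and $h(\eta)'$ are controlled. Then $\xi,\eta$ are generic and of the same type. Moreover, for no thin $W$ is $\operatorname{dist}(\xi,W)$ or $\operatorname{dist}(\eta,W)'$ controlled.

*Proof:* Use induction on $m$, the case $m=0$ being trivial. By (a) in dimension $m-1$, the tensor $h(\xi)-h(\eta)'$ is controlled for every wall function $h$. Hence $h(\xi)$ is controlled if and only if $h(\eta)'$ is.

By (L1), for every thin $W$ some wall function satisfies $h(\xi)\lesssim\operatorname{dist}(\xi,W)$, and likewise for $\eta$. This proves the last assertion of (b), and in particular genericity. If the types were different, (L2) would give $h(\xi)^2\preceq(h(\xi)-h(\eta)')^2$. This proves (b).

Under the hypothesis of (b), part (a) follows from Proposition 4.3(a). Otherwise project $\xi$ and $\eta$ along the last coordinate onto the graph $\{h=0\}$. This changes $g(\xi)$ and $g(\eta)'$ by controlled amounts, and (a) in dimension $m-1$ applies on the graph. $\square$

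**Proposition 4.6.** Let $F:\mathbb R^d\to\mathbb R$ be convex and semialgebraic with Lipschitz gradient $G$. For $x,y\in\mathbb F^d$ put $q:=\sum_i(x_i-y_i')^2$. Then

$$\Delta:=F(x)-F(y)'-G(y)'\cdot(x-y')\in\Sigma+o(q).$$

*Proof:* Consider semialgebraic Lipschitz maps $\Psi:\mathbb R^m\to\mathbb R^d$ and points $\xi,\eta\in\mathbb F^m$, and put

$$w:=\Psi(\xi),\quad z:=\Psi(\eta),\quad s:=|x-w|,\quad t:=|y-z|,\quad v:=\xi-\eta'.$$

Require that $s$, $t'$ and the entries of $v$ are controlled. The identity map with $\xi=x$, $\eta=y$ is admissible. Choose $m$ minimal.

A wall function with $h(\xi)$ and $h(\eta)'$ controlled would allow one to restrict $\Psi$ to its zero set and lower $m$. So by Lemma 4.5 the points $\xi,\eta$ are generic and of the same type, and

$$s\ll\operatorname{dist}(\xi,W),\qquad t\ll\operatorname{dist}(\eta,W)\qquad\text{for all thin }W. \tag{14}$$

Write $D(a,b):=F(a)-F(b)-G(b)\cdot(a-b)$. Direct calculation gives

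$$\begin{aligned}\Delta={}&D(x,w)+D(z,y)'+\big[F(w)-F(z)'-G(z)'\cdot(w-z')\big]\\&+(G(w)-G(z)')\cdot(x-w)+(G(z)-G(y))'\cdot\big((x-w)+(w-z')\big).\end{aligned}$$

Since $G$ is Lipschitz, $D(x,w)\lesssim s^2$, $D(z,y)\lesssim t^2$ and $G(z)-G(y)\lesssim t$. By Proposition 4.3(a), the entries of $w-z'$ and of $G(w)-G(z)'$ are real linear forms in $v$ up to negligible tensors.

The square bracket equals $R(F\circ\Psi)-\sum_i(G_i\circ\Psi)'R\Psi_i$. The associated matrix

$$H=\sum_i\nabla(G_i\circ\Psi)\,\nabla\Psi_i^t$$

is finite, and it is positive semidefinite because $G$ is monotone. Apply Proposition 4.3(b) after subtracting the real quadratic function with Hessian $\bar H$. It shows that the bracket is $\frac12v^t\bar Hv$ modulo $o(q)$. Taking standard parts of the remaining coefficients, one obtains a real quadratic form $Q$ with

$$\Delta\equiv Q(s,t',v)\pmod{o(q)}. \tag{15}$$

Real linear forms in $s,t',v$ have the shape $a-b'$, so their squares lie in $\Sigma$. In particular the proof is complete if $s=t=0$.

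The sign of $Q$ in the remaining cases is found by specialization. If two tuples from $\mathbb F$ have the same type, then by amalgamation of real closed fields some $\mathbb R$-embedding $\iota$ of $\mathbb F$ into a real closed extension maps the first tuple to the second. Consider the homomorphisms $ab'\mapsto\iota(a)b$ and $ab'\mapsto a\,\iota(b)$. They send $\Sigma$ to nonnegative elements, and by convexity they do the same for $\Delta$. They send $o(q)$ to infinitesimal multiples of the image of $q$. That image is at most a real multiple of the image of $s^2+t'^2+|v|^2$.

*Case 1: $t>0$, and $s-\kappa t'$ is negligible for some real $\kappa$.* This includes $s=0<t$. Let $v_0\in\mathbb R^m$. By (14) the point $\eta+tv_0$ is close to $\eta$, so it has the type of $\xi$. Choose $\iota$ with $\iota\xi=\eta+tv_0$ and use the first homomorphism. It gives $(\iota s-\kappa t)^2\ll(\iota s)^2+t^2$, hence $\iota s/t\in\kappa+\mathfrak m$. Then (15) yields $Q(\kappa,1,v_0)\ge0$.

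So the form $(\tau,v)\mapsto Q(\kappa\tau,\tau,v)$ is positive semidefinite. Consequently $\Delta\equiv Q(\kappa t',t',v)\in\Sigma$.

*Case 2: $s>0$, and $t'-\kappa s$ is negligible for some real $\kappa$.* This is treated in the same way with the second homomorphism.

*Case 3: $s,t>0$, and neither of the preceding cases occurs.* Let $g$ be a semialgebraic function with $g(\xi)>0$.

Suppose that $s\lesssim g(\xi)$ and $g(\eta)\lesssim t$. By Proposition 4.3(c) and (14), $\nabla g(\eta)\in\mathfrak m$. So $g(\xi)-g(\eta)'$ is negligible by Proposition 4.3(a). In particular $g(\xi)$ is controlled, since $g(\eta)'$ is. Taking standard parts of $s/g(\xi)$ and $g(\eta)/t$ leads to Case 1.

In the same way, $t\lesssim g(\eta)$ and $g(\xi)\lesssim s$ lead to Case 2. Therefore every such $g$ satisfies

$$\text{either }\ s\ll g(\xi)\text{ and }t\ll g(\eta),\qquad\text{or }\ g(\xi)\ll s\text{ and }g(\eta)\ll t. \tag{16}$$

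Let $v_0\in\mathbb R^m$ and let $\tau>0$ be real. By (14) the point $\tilde\eta:=\xi-sv_0$ is close to $\xi$. By (6), $g(\tilde\eta)$ has the magnitude of $g(\xi)$. So (16) shows that $\tau s-g(\tilde\eta)$ and $t-g(\eta)$ have the same sign for every semialgebraic $g$. By cylindrical decomposition, $(\eta,t)$ and $(\tilde\eta,\tau s)$ have the same type.

The corresponding second homomorphism sends $(s,t',v)$ to $s\,(1,\tau,v_0)$. Hence $Q(1,\tau,v_0)\ge0$. By homogeneity and continuity, $Q(\sigma,\tau,v)\ge0$ whenever $\sigma\tau\ge0$. The S-lemma [1] provides a real $\mu\ge0$ for which $Q-\mu\sigma\tau$ is positive semidefinite. Since $st'\in\Sigma$, it follows that $Q(s,t',v)\in\Sigma$. $\square$

*Proof of Theorem 2.3:* Choose a real $\epsilon>0$ such that $F-\epsilon|x|^2$ is convex. The tensor $\Delta$ of $F$ is that of $F-\epsilon|x|^2$ plus $\epsilon q$. By Proposition 4.6 it lies in $\Sigma$ for all $x,y\in\mathbb F^d$.

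By strong convexity $\nabla F$ is surjective, also over $\mathbb F$. Every affine function over $\mathbb F$ which is nonnegative on the epigraph is therefore of the form

$$(x,\tau)\mapsto\kappa\big(\tau-F(y)-\nabla F(y)\cdot(x-y)\big)+\mu,\qquad\kappa,\mu\ge0.$$

At a point $(x,F(x)+\nu)$ with $\nu\ge0$, the tensor in Theorem 4.1 is $\kappa'(\Delta+\nu)+\mu'$. This lies in $\Sigma$, so the epigraph is socr. $\square$

**Remark 4.7.** Theorem 4.1 rests on a compactness argument. The proof therefore gives no explicit bound for the number of cones, and in particular none for the dependence of the constant in Theorem 3.1 on $\alpha$. The results identify the class of programs to which (1) belongs. They make no claim about running times in comparison with the methods of [8, 9].

## References

[1] **Ben-Tal, A. & Nemirovski, A.** *Lectures on Modern Convex Optimization.* SIAM, 2001.

[2] **Bochnak, J.; Coste, M. & Roy, M.-F.** *Real Algebraic Geometry.* Springer, 1998.

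[3] **Engler, A.J. & Prestel, A.** *Valued Fields.* Springer, 2005.

[4] **Fawzi, H.** On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175:109–118, 2019.

[5] **Gouveia, J.; Parrilo, P.A. & Thomas, R.R.** Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[6] **Halupczok, I. & Yin, Y.** Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.*, 20:2717–2767, 2018.

[7] **Helton, J.W. & Nie, J.** Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.*, 20:759–791, 2009.

[8] **Hinze, M.** A generalized discretization concept for optimal control problems with control constraints. Preprint MATH-NM-02-2003, Technische Universität Dresden, 2003. See also *Comput. Optim. Appl.*, 30:45–61, 2005.

[9] **Hinze, M. & Vierling, M.** The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optim. Methods Softw.*, 27:933–950, 2012.

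[10] **Kurdyka, K.** On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math.*, 1524:316–322, 1992.

[11] **Lion, J.-M. & Rolin, J.-P.** Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, 47:859–884, 1997.

[12] **Parusiński, A.** Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 27:661–696, 1994.

[13] **Pawłucki, W.** Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.*, 52:1045–1063, 2008.

[14] **Scheiderer, C.** Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[15] **Scheiderer, C.** Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5:114–139, 2021.

[16] **Scheiderer, C.** Smooth hyperbolicity cones are second-order cone representable. Preprint arXiv:2509.17121, 2025.
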